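\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gNN}{\gamma^{\ast,\mathrm{eff}}_{\mathcal{NN}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{From Metric Entropy to Sparse Connectivity:\\ Converse Theorems for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bölcskei, Grohs, Kutyniok, and Petersen showed that sparse deep networks cannot approximate a function class faster than its metric entropy allows, and that they reach this limit whenever a suitable affine system reaches it. We prove that the limit is reached under closure assumptions alone. No optimal representation system is needed, the rate need not be known, and the error may be measured with respect to an arbitrary probability measure.

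Our central result concerns the functions computed by networks of fixed depth with a smooth activation function and an $\ell^1$-bound on the weights entering each node, on any graph, however wide. If this class has entropy $O(\eps^{-1/\gamma})$, then each of its members is within $\eps$ of a linear combination of boundedly many reweighted subnetworks with $O(\eps^{-1/\gamma-\kappa})$ edges, for every $\kappa>0$. Pruning is therefore rate-distortion optimal. We also extend Donoho's theorem on unconditional bases to arbitrary redundant systems: every sign-invariant class of expansions with optimal exponent above $1/2$ is optimally approximated by its own atoms, and the threshold cannot be lowered. The same conclusion holds, without a threshold, for classes of maxima.
\end{abstract}

\noindent{\bf Keywords.} Neural networks, sparse connectivity, metric entropy, pruning, nonlinear approximation

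\noindent{\bf AMS subject classification.} 41A25, 41A46, 68T07, 94A34

\section{Introduction}

A network with $M$ edges and weights of polynomial size can be stored, to polynomial accuracy, in $O(M\log M)$ bits. A function class that sparse networks approximate well therefore has small metric entropy. This is the fundamental bound of \cite{BGKP}. The present paper concerns the converse question: when does small entropy force the existence of sparse networks?

Some hypothesis is necessary, since a single badly approximable function forms a class of entropy zero. The hypothesis used in \cite{BGKP} is that an affine system, such as wavelets or shearlets, already achieves the optimal rate. To apply that result one must find such a system, determine its approximation rate, and compute the entropy of the class. All three tasks have to be repeated if the class or the data distribution changes.

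We show that for three broad families of classes these tasks are unnecessary. The common principle is that the class contains many variants of each of its members, obtained by changing signs, deleting terms, or redistributing weights. If a member cannot be shortened, then many of its variants are far apart and the entropy is large.

\subsection{Deep Neural Networks}

Let $\rho(t)=\max\{0,t\}$. A \emph{ReLU network} with $L$ layers is a map
\[
\Phi=W_L\circ\rho\circ W_{L-1}\circ\dots\circ\rho\circ W_1:\R^d\to\R,
\]
where the $W_\ell(x)=A_\ell x+b_\ell$ are affine and $\rho$ acts on each coordinate. Its \emph{edges} are the nonzero entries of the matrices $A_\ell$, and its \emph{weights} are the entries of the $A_\ell$ and $b_\ell$. Using $t=\rho(t)-\rho(-t)$, networks can be composed and run in parallel. As long as the total depth is bounded, the numbers of edges add, up to a constant factor.

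\subsection{Quantifying Approximation Quality}

Throughout, $\mu$ is a Borel probability measure on a bounded set $\Omega\subset\R^d$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. For a subset $\cC$ of a Hilbert space, $H(\cC,\eps)$ is the binary logarithm of the least number of closed balls of radius $\eps$ that cover $\cC$.

\begin{definition}[\cite{BGKP,Don}]
The \emph{optimal exponent} $\gamma^*(\cC)$ is the supremum of all $\gamma>0$ with $H(\cC,\eps)=O(\eps^{-1/\gamma})$.

The \emph{effective best $M$-edge approximation rate} $\gNN(\cC)$ is the supremum of all $\gamma>0$ for which there are constants $L,A$ with the following property. For every $f\in\cC$ and $\eps\in(0,1/2)$, some ReLU network with at most $L$ layers, at most $A\eps^{-1/\gamma}$ edges, and weights bounded by $\eps^{-A}$ lies within $\eps$ of $f$.

Empty suprema are taken to be $0$.
\end{definition}

The fundamental bound \cite[Theorem 3.4]{BGKP} states that
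\begin{equation}\label{eq:fund}
\gNN(\cC)\le\gamma^*(\cC).
\end{equation}
It is formulated there for Lebesgue measure, but its proof quantizes networks in the uniform norm and so applies to every $\mu$. If equality holds, $\cC$ is called \emph{optimally representable by neural networks}.

We will repeatedly use that for $0<\gamma<\gamma^*(\cC)$ there is $K\ge1$ with
\begin{equation}\label{eq:ent}
H(\cC,\eps)\le K\eps^{-1/\gamma}\qquad\text{for all }\eps>0 .
\end{equation}

\subsection{Previous Work}

Equality in \eqref{eq:fund} is known for classes that are optimally represented by affine systems \cite{BGKP} or by Weyl--Heisenberg systems \cite{EPGB}, where the latter paper allows polylogarithmic depth. It is also known for piecewise smooth functions \cite{PV}. Sharp covering numbers of network classes are given in \cite{OB}. Elbrächter and Petersen \cite{EP} recently exhibited classes on which networks are optimal while no dictionary with a lower Riesz bound is. These optimality results rest on approximation schemes whose rates are known.

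Closest to our aim are results that deduce sparsity from entropy. Donoho \cite{Don} did this for solid, sign-invariant coefficient bodies in an orthonormal basis. Siegel and Xu \cite{SX} and Li and Siegel \cite{LS} did it for the convex hull of an arbitrary dictionary. For $L^2$-balls of coefficients, the corresponding results are Bach's bounds for random features \cite{Bach} and, in dual form, the sampling theorem of Krieg and Ullrich \cite{KU}, in which the threshold $1/2$ already appears.

For deep networks with bounded $\ell^1$-type norms, random sampling gives approximations of Monte Carlo type \cite{BK,EW}. Other compression results are expressed through noise stability \cite{AGNZ} or through the covariance spectra of the layers \cite{Suz}. We are not aware of an earlier theorem that bounds the number of edges left after pruning a deep network by the entropy of the class of outputs.

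Our proofs borrow several tools. Section \ref{sec:unc} uses a regularized form of Lewis's change of density \cite{Lew} and a projection identity for determinantal sampling \cite{DKM}. Section \ref{sec:deep} uses Maurey's sampling argument, as in \cite{BK,EW}. It also uses an iterated reduction of supports of the kind found in the approximation of zonoids \cite{Mat,Sie} and in kernel quadrature \cite{HOL}.

\subsection{Contributions}

We start from any set of atoms that networks compute at negligible cost, and prove equality in \eqref{eq:fund} for three families of classes built from these atoms.

\begin{itemize}
\item \emph{Unconditional classes} (Theorem \ref{thm:unc}). These are sign-invariant classes of series or integrals of atoms, with $\gamma^*(\cC)>1/2$. The atoms need not be orthogonal, linearly independent, or a frame. The number of atoms used matches the entropy bound without a logarithmic factor.

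\item \emph{Classes of maxima} (Theorem \ref{thm:max}). These are classes of maxima of atoms that are closed under deletion of terms. Convex Lipschitz functions and monotone functions are examples.

\item \emph{Norm balls of deep networks} (Theorems \ref{thm:prune} and \ref{thm:deep}). These consist of the outputs of arbitrarily large networks with a smooth activation function and bounded $\ell^1$-norm at each node. The graph is arbitrary and the class need not be convex. Theorem \ref{thm:comp} covers ReLU networks whose wide layers are separated by linear layers of bounded width.
\end{itemize}

\subsection{Outline of the Paper}

Section \ref{sec:simple} specifies the admissible atoms. Sections \ref{sec:unc}, \ref{sec:max}, and \ref{sec:deep} treat the three families and can be read independently. Section \ref{sec:ex} gives examples and states what remains open.

\section{Simple Representation Systems}\label{sec:simple}

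\begin{definition}
A set $\cD\subset L^2(\mu)$ is \emph{simple} if $\gNN(\cD)=\infty$. A set of functions on a cube is \emph{uniformly simple} if the same holds with the error measured in the uniform norm.
\end{definition}

Thus, for each $\kappa>0$, every atom of a simple set can be approximated to accuracy $\eta$ with $O(\eta^{-\kappa})$ edges, at a depth independent of $\eta$ and with weights polynomial in $\eta^{-1}$. Simple sets are bounded. The next lemma collects standard constructions; compare \cite{PV,Yar}.

\begin{lemma}\label{lem:relu}
\begin{itemize}
\item[(i)] Bounded subsets of $C^\infty([-R,R]^k)$ are uniformly simple.
\item[(ii)] For every $\kappa>0$, the maximum of $M$ numbers in $[0,1]$ can be approximated uniformly to accuracy $\eta$ by a ReLU network with $O(M(M/\eta)^\kappa)$ edges, depth depending only on $\kappa$, and weights polynomial in $M/\eta$.
\end{itemize}
\end{lemma}

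\begin{proof}
By \cite[Lemma A.3]{PV}, multiplication on a bounded square is uniformly simple.

For (i), glue Taylor polynomials of degree $s-1$ with tensor-product hat functions on a grid of width about $\eta^{1/s}$. The error is $O(\eta)$. There are $O(\eta^{-k/s})$ terms, each a product of boundedly many bounded piecewise linear factors. Approximate the products and take $s$ large.

For (ii), first consider $m$ numbers $x_i$ and put
\[
w_i=\rho\Big(1-\eta^{-1}\sum_j\rho(x_j-x_i)\Big),\qquad
p_i=\min\Big\{1,\sum_{j\le i}w_j\Big\}-\min\Big\{1,\sum_{j<i}w_j\Big\}.
\]
We have $w_i=1$ if $x_i$ is maximal, and $w_i=0$ if $x_i\le\max_jx_j-\eta$. Hence $p$ is a probability vector and $\sum_ip_ix_i$ is within $\eta$ of the maximum. With approximate products this takes $O(m^2+m(m/\eta)^\kappa)$ edges. Now arrange these networks, with outputs clipped to $[0,1]$, in a tree of fan-in $m=\lceil M^\kappa\rceil$. Its height is at most $\lceil1/\kappa\rceil$, and the errors add along the levels.
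\end{proof}

The choice of the ReLU for the approximating networks is not essential. If $\tilde\rho$ is an admissible smooth activation function in the sense of \cite{BGKP}, then $\tilde\rho(\lambda t)/\lambda=\rho(t)+O(1/\lambda)$ uniformly in $t$, so all our constructions carry over to $\tilde\rho$.

\section{Unconditional Classes are Optimally Representable}\label{sec:unc}

The following definition covers series with polynomially decaying tails as well as integral representations.

\begin{definition}\label{def:unc}
Let $\cD\subset L^2(\mu)$ be bounded. A class $\cC$ is \emph{unconditional over $\cD$} if there is $A>0$ with the following property. For every $f\in\cC$ and $\eps\in(0,1/2)$, there are a signed Borel measure $\nu$ on $\cD$ and a function $f_0$ such that
\[
f=f_0+\int_\cD\varphi\,d\nu(\varphi),\qquad \|f_0\|\le\eps,\qquad |\nu|(\cD)\le\eps^{-A},
\]
and $f_0+\int s(\varphi)\varphi\,d\nu(\varphi)\in\cC$ for every Borel function $s:\cD\to\{-1,1\}$.
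\end{definition}

The key step is a statement about a single finite sum. It says that the sum can be shortened to a length controlled by the entropy of its sign changes.

\begin{proposition}\label{prop:sum}
Let $\psi_1,\dots,\psi_S$ be vectors in a real Hilbert space, let $f=\sum_i\psi_i$, and let
\[
Z=\Big\{\sum_is_i\psi_i:\ s\in\{-1,1\}^S\Big\}.
\]
Let $\lambda>0$, and let $w_i\ge0$ satisfy $\sum_iw_i\le1$. Then there are $J\subset\{1,\dots,S\}$ and real numbers $a_i$ such that
\[
\Big\|f-\sum_{i\in J}a_i\psi_i\Big\|\le2\lambda,\qquad
\sum_{i\in J}|a_i|w_i\le14,\qquad
|J|\le9+c\Big(\int_0^1\sqrt{H(Z,\lambda t)}\,dt\Big)^2,
\]
where $c$ is an absolute constant.
\end{proposition}

\begin{proof}
We may assume that all $\psi_i$ are nonzero and work in their span. For positive semidefinite $X$, put $e(X)=\tr X(I+X)^{-1}$. This function is increasing and depends only on the nonzero eigenvalues of $X$. It satisfies $e(2X)\le2e(X)$, and $e(X+Y)\le e(X)+\tr Y$ for positive semidefinite $Y$.

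\emph{Step 1: Change of density.}
For a positive probability vector $p$, let $G(p)=\sum_ip_i^{-1}\psi_i\psi_i^T$. The function $\log\det(G(p)+\lambda^2I)$ tends to infinity at the boundary of the simplex, so it has an interior minimizer $p$. Put $G=G(p)$ and $R=(G+\lambda^2I)^{-1/2}$.

The partial derivative with respect to $p_i$ is $-\|R\psi_i\|^2/p_i^2$. By the Lagrange multiplier rule it equals $-n$, for some $n$ independent of $i$. Therefore
\begin{equation}\label{eq:lewis}
\|R\psi_i\|=\sqrt n\,p_i,\qquad n=\sum_i\frac{\|R\psi_i\|^2}{p_i}=e(G/\lambda^2).
\end{equation}

\emph{Step 2: Entropy bounds $n$.}
For $z\in Z$ and any $y$, the Cauchy--Schwarz inequality gives $\langle z,y\rangle^2\le\langle Gy,y\rangle$. Hence $RZ$ lies in the unit ball. Since $\|R\|\le1/\lambda$, we also have $H(RZ,t)\le H(Z,\lambda t)$.

Let $g$ be a standard Gaussian vector. By \eqref{eq:lewis},
\[
\mathbb E\max_{z\in Z}\langle g,Rz\rangle=\sum_i\mathbb E|\langle g,R\psi_i\rangle|=\sqrt{2n/\pi}.
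\]
Dudley's inequality $\mathbb E\max_{y\in Y}\langle g,y\rangle\le c\int_0^\infty\sqrt{H(Y,t)}\,dt$ (see \cite[Section 2.2]{VW}) now yields
\begin{equation}\label{eq:dudley}
\sqrt n\le c\int_0^1\sqrt{H(Z,\lambda t)}\,dt .
\end{equation}

\emph{Step 3: Selection.}
Let $m=n+1$ and $q_i=(p_i+w_i)/2$. With $(\mathbf e_i)$ the standard basis of $\R^S$, define
\[
v_i=\Big(\frac{\psi_i}{\lambda\sqrt{q_i}},\ \sqrt{mq_i}\,\mathbf e_i\Big),\qquad
y=\sum_i\sqrt{q_i}\,v_i=\Big(\frac f\lambda,\ \sqrt m\,q\Big).
\]
Let $\Gamma$ be the Gram matrix of the $v_i$, and let $V=\sum_iv_iv_i^T$. The principal minors of $\Gamma$ satisfy
\begin{equation}\label{eq:minors}
\sum_Jt^{|J|}\det\Gamma_J=\det(I+t\Gamma)=\det(I+tV).
\end{equation}
Choose $J$ at random with probability proportional to $\det\Gamma_J$. Logarithmic differentiation of \eqref{eq:minors} at $t=1$, together with $q_i\ge p_i/2$, gives
\[
\mathbb E|J|=e(\Gamma)\le e(2G/\lambda^2)+m\le3m .
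\]
Let $U_J$ be the span of $\{v_i:i\in J\}$. Adjoining $y$ to these vectors multiplies their Gram determinant by $\dist(y,U_J)^2$. Applying \eqref{eq:minors} with and without $y$, we obtain
\[
\mathbb E\dist(y,U_J)^2=\frac{\det(I+V+yy^T)}{\det(I+V)}-1=\langle(I+V)^{-1}y,y\rangle\le1 .
\]
The last inequality holds because $yy^T\preceq V$, again by Cauchy--Schwarz.

By Markov's inequality, some $J$ satisfies both $|J|\le9m$ and $\dist(y,U_J)\le2$. Write the point of $U_J$ nearest to $y$ as $\sum_{i\in J}a_i\sqrt{q_i}\,v_i$. Its first component gives $\|f-\sum_Ja_i\psi_i\|\le2\lambda$. Its second gives $m\sum_J(a_i-1)^2q_i^2\le4$, so that
\[
\sum_J|a_i|w_i\le2\sum_J|a_i|q_i\le2\big(1+2\sqrt{|J|/m}\big)\le14 .
\]
The bound on $|J|$ follows from \eqref{eq:dudley}.
\end{proof}

\begin{theorem}\label{thm:unc}
Let $\cC$ be unconditional over $\cD$ and satisfy \eqref{eq:ent} with $\gamma>1/2$. Then every $f\in\cC$ is within $18\eps$ of a linear combination of at most $c_\gamma K\eps^{-1/\gamma}$ elements of $\cD$, whose coefficients have $\ell^1$-norm at most $14\eps^{-A}$.

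In particular, every class with $\gamma^*(\cC)>1/2$ that is unconditional over a simple set is optimally representable by neural networks.
\end{theorem}

\begin{proof}
Take $f_0$ and $\nu$ from Definition \ref{def:unc}. Since $\cD$ is separable, there are finitely many disjoint Borel sets $D_i\subset\cD$ of diameter at most $\eps^{A+1}$, on each of which $\nu$ has one sign, such that $\int\|\varphi\|\,d|\nu|\le\eps$ over the rest of $\cD$. Put
\[
\psi_i=\int_{D_i}\varphi\,d\nu,\qquad w_i=\eps^A|\nu(D_i)| .
\]
A translate of the set $Z$ of signed sums is contained in $\cC$. Hence
\[
\int_0^1\sqrt{H(Z,\eps t)}\,dt\le\frac{2\gamma}{2\gamma-1}\sqrt{K\eps^{-1/\gamma}} .
\]
Apply Proposition \ref{prop:sum} with $\lambda=\eps$. Then replace each selected $\psi_i$ by $\nu(D_i)\varphi_i$, with any $\varphi_i\in D_i$. This moves $\psi_i$ by at most $\eps w_i$. The total error is at most $\eps+\eps+2\eps+14\eps$, and $\sum_J|a_i\nu(D_i)|\le14\eps^{-A}$.

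If $\cD$ is simple, approximate each selected atom to accuracy $\eps^{A+1}$ and run the networks in parallel. For every $\kappa>0$, this gives error $O(\eps)$ with $O(\eps^{-1/\gamma-\kappa})$ edges, bounded depth, and polynomial weights. Let $\kappa\to0$ and $\gamma\to\gamma^*(\cC)$, and use \eqref{eq:fund}.
\end{proof}

Like thresholding in an orthonormal basis, the selection rule in Proposition \ref{prop:sum} uses only the given expansion and the tolerance. It does not use the class. In contrast to the orthonormal case, the first assertion of Theorem \ref{thm:unc} fails for every $\gamma<1/2$.

\begin{proposition}\label{prop:sharp}
Let $0<a<\gamma<1/2$. In any infinite-dimensional $L^2(\mu)$ there is a class, unconditional over some $\cD$, which satisfies \eqref{eq:ent} and whose best $M$-term approximation rate in $\cD$ is at most $a/(1-2\gamma)$.
\end{proposition}

\begin{proof}
Let $S$ run through the powers of two. Take orthonormal vectors $u_S$ and $u_{S,i}$, $1\le i\le S$, and let $\cD$ consist of the vectors
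\[
\psi_{S,i}=S^{-a-1}u_S+S^{-\gamma-1/2}u_{S,i}.
\]
Let $\cC$ be the union of the sets $Z_S=\{\sum_i\pm\psi_{S,i}\}$. The elements of $Z_S$ have norm at most $2S^{-a}$, so $\cC$ is unconditional over $\cD$.

One $\eps$-ball covers all but $O(\log(1/\eps))$ of the sets $Z_S$. Each remaining set is covered by $O(1/\eps)$ balls if $S^{-\gamma}\le\eps/2$, and by $2^S$ balls otherwise. This proves \eqref{eq:ent}.

Suppose that $M\le S^{1-2\gamma}/100$ atoms approximate $\sum_i\psi_{S,i}$ with error below $S^{-a}/2$. By orthogonality we may take the approximant to be $\sum_ic_i\psi_{S,i}$. The component along $u_S$ forces $\sum_ic_i>S/2$, and so $\|c\|_2\ge5S^{\gamma+1/2}$. The components along the $u_{S,i}$ then give an error of at least $S^{-\gamma-1/2}(\|c\|_2-\sqrt S)\ge4$, a contradiction.
\end{proof}

\section{Classes of Maxima are Optimally Representable}\label{sec:max}

We now replace sums by maxima, and changes of sign by deletions.

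\begin{definition}
Let $\cD$ be a set of measurable functions with values in $[0,1]$. We call $\cC$ a \emph{class of maxima over $\cD$} if every $f\in\cC$ is an $L^2(\mu)$-limit of finite maxima $\max_{i\in I}\varphi_i$, $\varphi_i\in\cD$, for which $\max_{i\in J}\varphi_i\in\cC$ whenever $\emptyset\ne J\subset I$.
\end{definition}

\begin{theorem}\label{thm:max}
Let $\cC$ be a class of maxima over $\cD$ satisfying \eqref{eq:ent} with $\gamma>0$. Then every $f\in\cC$ is within $\eps$ of a maximum of $O(\eps^{-1/\gamma})$ elements of $\cD$, where the empty maximum is $0$.

In particular, every class of maxima over a simple set is optimally representable by neural networks.
\end{theorem}

\begin{proof}
We may adjoin $0$ to $\cC$ and assume that $f=\max_{i\in I}\varphi_i$ is one of the finite maxima in the definition. Let $g_0=0$ and $g_t=\max\{g_{t-1},\varphi_{i_t}\}$, where $i_t\in I$ maximizes the gain $\delta_t=\|g_t-g_{t-1}\|^2$. The gains are nonincreasing and at most $1$, and the process reaches $f$. Put $q=0.99$, and let stage $j\ge0$ consist of the $n_j$ steps with $q^{j+1}<\delta_t\le q^j$.

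Fix a nonempty stage and write $n=n_j$ and $\delta=q^j$. Let $g$ be the function at the start of the stage, and number its atoms $\varphi_1,\dots,\varphi_n$. Put $\psi_i=\rho(\varphi_i-g)$ and $\Psi=\max_i\psi_i$. The greedy choice gives $\|\psi_i\|^2\le\delta$. Moreover, $\Psi$ is the sum of the nonnegative increments of the stage. Consequently
\begin{equation}\label{eq:stage}
qn\delta\le\|\Psi\|^2\le\sum_i\|\psi_i\|^2\le n\delta .
\end{equation}

This forces the $\psi_i$ to be almost disjointly supported. Let $\Psi'(x)$ be the second largest of the numbers $\psi_i(x)$, with $\Psi'=0$ if $n=1$. Partition $\Omega$ into sets $E_i$ on which $\psi_i=\Psi$, and put $h_i=\psi_i\mathbf 1_{E_i}$. By \eqref{eq:stage},
\[
\|\Psi'\|^2\le0.01\,n\delta,\qquad \sum_i\big(\delta-\|h_i\|^2\big)\le0.01\,n\delta,
\]
and every term of the last sum is nonnegative. For $J\subset\{1,\dots,n\}$, the function $g_J=g+\max_{i\in J}\psi_i$ belongs to $\cC$ and satisfies
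\[
0\le g_J-g-\sum_{i\in J}h_i\le\Psi' .
\]
If $|J\triangle J'|\ge n/4$, it follows that
\[
\|g_J-g_{J'}\|\ge\big(\sqrt{0.24}-0.1\big)\sqrt{n\delta}>\tfrac13\sqrt{n\delta}.
\]
By the Gilbert--Varshamov bound, there are at least $e^{n/8}$ sets $J$ whose pairwise symmetric differences have size at least $n/4$. Thus
\[
n/8\le K\big(\sqrt{n\delta}/6\big)^{-1/\gamma},\qquad\text{that is,}\qquad n_j=O\big(q^{-j/(2\gamma+1)}\big).
\]

Stop before stage $j_0$. At that point $O(q^{-j_0/(2\gamma+1)})$ atoms have been used. By \eqref{eq:stage}, the error is at most
\[
\sum_{j\ge j_0}\sqrt{n_jq^j}=O\big(q^{j_0\gamma/(2\gamma+1)}\big).
\]
This proves the first assertion.

For the second, approximate each of the $M$ selected atoms to accuracy $\eps/M$, clip the outputs to $[0,1]$, and apply Lemma \ref{lem:relu}(ii). The resulting network has $O(\eps^{-1/\gamma-\kappa})$ edges, where $\kappa>0$ is arbitrary. We conclude as in Theorem \ref{thm:unc}.
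\end{proof}

\section{Pruning Deep Networks to their Entropy}\label{sec:deep}

We turn to classes in which all layers of a large network vary at once.

\subsection{Norm Balls of Deep Networks}

Fix a depth $L$, a number $B\ge1$, and an activation function $\sigma\in C^\infty(\R)$. Examples are tanh, softplus, GELU, SiLU, and polynomials.

Let $V_0,\dots,V_{L-1}$ be finite or countable sets of nodes, and let $V_L=\{o\}$. The edges of layer $\ell$ form an arbitrary subset of $V_{\ell-1}\times V_\ell$. Each edge $(u,v)$ has a cost $\omega_{uv}\ge1$. Each input node $u\in V_0$ carries a measurable function $\varphi_u$ with $|\varphi_u|\le1$. For finitely supported edge weights $\theta$, put
\[
\|\theta\|_\omega=\max_v\sum_u\omega_{uv}|\theta_{uv}| .
\]
Given biases $b_v\in[-B,B]$, define $y_u=\varphi_u$ for $u\in V_0$, and then, layer by layer,
\[
z_v=b_v+\sum_u\theta_{uv}y_u,\qquad y_v=\sigma(z_v).
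\]
The output of the network is $F_b(\theta)=z_o$.

\begin{definition}
A \emph{network ball} is a class $\cC=\{F_b(\theta):\ \|\theta\|_\omega\le B,\ b\in\mathcal B\}$, where $\mathcal B$ is any set of bias vectors as above.
\end{definition}

Fully connected networks of unlimited width are included, as are trees, prescribed masks, and networks with narrow layers. The inputs may be coordinates, or the elements of any uniformly bounded dictionary.

\begin{theorem}\label{thm:prune}
Let $\cC$ be a network ball satisfying \eqref{eq:ent} with $\gamma>0$, and let $0<\kappa<1$. There is a constant $c$, depending only on $L,B,\sigma,\gamma,\kappa$, with the following property.

For every $b\in\mathcal B$, $\|\theta\|_\omega\le B$, and $\eps\in(0,1/2)$, there are $Q\le c$ weight vectors $\theta_1,\dots,\theta_Q$ and numbers $|a_l|\le c\eps^{-\kappa}$ such that
\[
\Big\|F_b(\theta)-\sum_{l=1}^Qa_lF_b(\theta_l)\Big\|\le\eps,
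\]
and, for each $l$,
\[
\|\theta_l\|_\omega\le B,\qquad\supp\theta_l\subset\supp\theta,\qquad|\supp\theta_l|\le cK\eps^{-1/\gamma-\kappa}.
\]
\end{theorem}

The widths, the graph, the inputs, and the measure enter the bound only through \eqref{eq:ent}.

The proof expands the network around a coarse random sparsification of itself. A Taylor polynomial of bounded degree turns out to be accurate enough. Its terms are multilinear, so their arguments can be pruned one at a time. We first treat one linear argument.

\subsection{Pruning a Linear Map}

\begin{lemma}\label{lem:linear}
Let a finite index set be partitioned into $g$ groups. Let $P$ be the set of vectors $v$ such that $\sum\omega_i|v_i|\le B$ on each group, and let $\Lambda$ be a linear map into a Hilbert space. Suppose that, for some $n\ge1$ and $p,\eps>0$,
\[
H(\Lambda P,\eta)\le n(\eps/\eta)^p\qquad\text{for all }0<\eta\le\eps .
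\]
Then for every $v\in P$ there is $v'\in P$ with
\[
\supp v'\subset\supp v,\qquad|\supp v'|\le8(n+g),\qquad\|\Lambda v-\Lambda v'\|\le c_p\,\eps .
\]
\end{lemma}

\begin{proof}
Suppose that $m=|\supp v|>8(n+g)$. Put $k=\lfloor m/4\rfloor\ge m/8$ and $\eta=\eps(n/k)^{1/p}$. Define $\Psi$ on $\R^m$ by $\Psi t=\Lambda\big((t_iv_i)_i\big)$. The set $\Psi[-1,1]^m$ is contained in $\Lambda P$, so it is covered by $2^k$ balls of radius $\eta$.

Let $s_k$ be the $k$-th singular value of $\Psi$, and let $U$ be the span of the first $k$ right singular vectors. The projection of $[-1,1]^m$ onto $U$ has volume at least $2^k$. Indeed, this volume is $2^k$ times the sum of the absolute values of the $k\times k$ minors of an orthonormal basis of $U$, and the squares of these minors sum to $1$.

The Euclidean unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. If $s_k>0$, projecting onto $\Psi U$ and comparing volumes gives $2^ks_k^k\le2^k\eta^k(2\pi e/k)^{k/2}$. In every case,
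\begin{equation}\label{eq:sing}
s_k\sqrt m\le\eta\sqrt{2\pi e\,m/k}\le12\,\eps\,(8n/m)^{1/p}.
\end{equation}

Consider the polytope of all $t\in[-1,1]^m$ that are orthogonal to $U$ and satisfy $\sum\omega_i|v_i|t_i=0$ on each group. It is cut out of the cube by at most $k+g\le m/2$ homogeneous equations. A vertex $t$ therefore has at least $m/2$ coordinates equal to $\pm1$. Replacing $t$ by $-t$ if necessary, at least $m/4$ of them equal $-1$.

The vector $\big((1+t_i)v_i\big)_i$ has at most $3m/4$ nonzero entries. Its norm on each group is that of $v$, so it lies in $P$. Its image differs from $\Lambda v$ by $\|\Psi t\|\le s_k\sqrt m$.

Repeat this step until the support has size at most $8(n+g)$. The successive values of $m$ decrease geometrically, so by \eqref{eq:sing} the errors sum to at most $12\eps\sum_{i\ge0}(3/4)^{i/p}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:prune}}

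Fix $b$ and write $F=F_b$. All constants depend only on $L,B,\sigma,\gamma,\kappa$, and on the indicated orders of derivatives and moments. It suffices to achieve error $O(\eps)$.

Choose integers $r$ and $q$ with
\[
\frac{2L}r\le\frac\kappa2,\qquad\frac rq\le\frac\kappa2\min\{1,\gamma\},
\]
and put
\[
T=\lceil\eps^{-2/r}\rceil,\qquad\delta=\frac{\eps^{1/q}}q,\qquad p=\frac1\gamma+\frac\kappa2 .
\]
The weights entering a node have absolute sum at most $B$. Induction over the layers, using the product and chain rules, therefore gives the pointwise bounds
\begin{equation}\label{eq:deriv}
\big|D^jF(\theta')[v_1,\dots,v_j]\big|\le c_j\qquad\text{whenever }\|\theta'\|_\omega,\|v_1\|_\omega,\dots,\|v_j\|_\omega\le B .
\end{equation}

\medskip
\emph{Step 1: Moving into the interior.}
By \eqref{eq:deriv}, the $q$-th finite difference of $t\mapsto F(t\theta)$ satisfies
\[
F(\theta)=\sum_{l=1}^q(-1)^{l+1}\binom qlF\big((1-l\delta)\theta\big)+O(\delta^q).
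\]
Since $\delta^q\le\eps$, we may assume from now on that $\|\theta\|_\omega\le(1-\delta)B$.

\medskip
\emph{Step 2: Derivatives have small entropy.}
Let $1\le j<r$. On polynomials in $j$ variables of degree less than $q+j$, the mixed derivative $\partial_1\cdots\partial_j$ at the origin is a finite linear combination of evaluations at points $t_l$ of the $\ell^1$ unit ball. Call its coefficients $\alpha_l$.

Suppose that $\|\theta'\|_\omega\le(1-\delta)B$, that $\|v_i\|_\omega\le B$, and that $0<h\le\delta$. Taylor's theorem and \eqref{eq:deriv} give
\begin{equation}\label{eq:fd}
D^jF(\theta')[v_1,\dots,v_j]=h^{-j}\sum_l\alpha_lF\Big(\theta'+h\sum_it_{l,i}v_i\Big)+O(h^q).
\end{equation}
Every value of $F$ on the right belongs to $\cC$.

Let $\cC_j$ be the set of all derivatives occurring on the left of \eqref{eq:fd}. For $\eta\le\eps$, take $h=\eta^{1/q}/q$ and cover $\cC$ at radius $\eta h^r$. We obtain
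\begin{equation}\label{eq:entder}
H(\cC_j,c\eta)\le c\,H(\cC,\eta h^r)\le c'K\eta^{-p}\qquad\text{for all }0<\eta\le\eps .
\end{equation}

\medskip
\emph{Step 3: A sparse point of expansion.}
For each node $v$ with $\beta_v=\sum_u\omega_{uv}|\theta_{uv}|>0$, draw $T$ incoming edges independently, choosing $(u,v)$ with probability $\omega_{uv}|\theta_{uv}|/\beta_v$. Each draw adds $\operatorname{sign}(\theta_{uv})\beta_v/(T\omega_{uv})$ to the weight of the edge drawn. Draws at different nodes are independent.

The resulting vector $\theta^0$ has mean $\theta$, satisfies $\|\theta^0\|_\omega=\|\theta\|_\omega$, and has at most $T$ edges entering each node. Let $\Delta=\theta-\theta^0$, and evaluate the network at $\theta(t)=\theta^0+t\Delta$, $0\le t\le1$.

Fix $x\in\Omega$ and $t$. Denote derivatives in $t$ by superscripts, and the $L^s$-norm over the random draws by $|\cdot|_s$. We claim that, for every node and all $j\ge0$ and $2\le s<\infty$,
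\begin{equation}\label{eq:moment}
|z_v^{(j)}|_s,\ |y_v^{(j)}|_s\le c_{j,s}T^{-j/2}.
\end{equation}
For $j=0$ these quantities are bounded deterministically, and the values at input nodes do not depend on $t$. Suppose the claim holds on $V_{\ell-1}$. For $v\in V_\ell$ and $j\ge1$,
\[
z_v^{(j)}=\sum_u\theta_{uv}(t)\,y_u^{(j)}+j\sum_u\Delta_{uv}\,y_u^{(j-1)}.
\]
The draws at $v$ are independent of all $y_u$ with $u\in V_{\ell-1}$.

For the first sum, condition on the draws at $v$. Minkowski's inequality bounds its norm by $B\sup_u|y_u^{(j)}|_s$.

For the second sum, condition on the lower layers. It is then an average of $T$ independent, identically distributed, centered variables. The Marcinkiewicz--Zygmund inequality bounds its norm by $c_sBT^{-1/2}\sup_u|y_u^{(j-1)}|_s$.

This proves \eqref{eq:moment} for $z_v$. By the chain rule, $y_v^{(j)}$ is a sum of bounded multiples of products $z_v^{(j_1)}\cdots z_v^{(j_k)}$ with $j_1+\dots+j_k=j$. Hölder's inequality completes the induction.

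Apply \eqref{eq:moment} at the output node, with $j=r$ and $s=2$, to the integral form of the Taylor remainder, and integrate over $x$. Since $T^{-r/2}\le\eps$, some realization of $\theta^0$ satisfies
\begin{equation}\label{eq:taylor}
\Big\|F(\theta)-\sum_{j<r}\frac1{j!}D^jF(\theta^0)[\Delta,\dots,\Delta]\Big\|\le c\eps .
\end{equation}
Now $\Delta$ is the sum of the restrictions of $\theta$ and of $-\theta^0$ to the $L$ layers. Expanding \eqref{eq:taylor} gives boundedly many terms
\begin{equation}\label{eq:term}
D^jF(\theta^0)[v_1,\dots,v_j],\qquad0\le j<r,
\end{equation}
in which each $v_i$ is supported in a single layer, $\supp v_i\subset\supp\theta$, and $\|v_i\|_\omega\le B$. We treat each term separately.

\medskip
\emph{Step 4: Pruning from the output downwards.}
Put $A_L=\{o\}$. For $\ell=L,\dots,1$, carry out the following operations.

\begin{itemize}
\item[(a)] Delete from $\theta^0$ and from all $v_i$ the edges of layer $\ell$ that end outside $A_\ell$. No remaining edge leaves such a node. Hence the function $F(\theta^0+\sum_it_iv_i)$ is unchanged for all $t$, and so is \eqref{eq:term}.

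\item[(b)] Take the $v_i$ supported in layer $\ell$ one at a time. With all other arguments fixed at their current values, \eqref{eq:term} is a linear function $\Lambda$ of $v_i$. Group the edges of $\supp v_i$ by their end nodes, which gives at most $|A_\ell|$ groups. Then $\Lambda P\subset\cC_j$. By \eqref{eq:entder}, Lemma \ref{lem:linear} applies with $n=O(K\eps^{-p})$ and tolerance $c\eps$. It replaces $v_i$ by a vector of norm at most $B$ with at most $8(n+|A_\ell|)$ edges, at the cost of an error $O(\eps)$.

\item[(c)] Let $A_{\ell-1}$ be the set of start nodes of the edges of layer $\ell$ that remain in $\theta^0$ or in some $v_i$.
\end{itemize}

Lemma \ref{lem:linear} is used fewer than $r$ times, so the total error is $O(\eps)$. If $m_\ell$ edges remain in layer $\ell$, then
\[
|A_{\ell-1}|\le m_\ell\le T|A_\ell|+8r\big(n+|A_\ell|\big).
\]
It follows that
\[
\sum_\ell m_\ell\le cT^Ln\le c'K\eps^{-\kappa/2-p}=c'K\eps^{-1/\gamma-\kappa}.
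\]

\medskip
\emph{Step 5: Back to networks.}
The term with $j=0$ is already a value of $F$. To each other pruned term, apply \eqref{eq:fd} with $h=\delta$. Up to an error $O(\eps)$, this expresses the term through boundedly many values $F(\theta_l)$, where $\|\theta_l\|_\omega\le B$ and $\theta_l$ is supported on the remaining edges. The coefficients are $O(\delta^{-r})=O(\eps^{-\kappa})$. This completes the proof. \qed

\subsection{Optimal Representability}

\begin{theorem}\label{thm:deep}
Every network ball whose inputs $\{\varphi_u\}$ form a simple set is optimally representable by neural networks.
\end{theorem}

\begin{proof}
Let $0<\gamma<\gamma^*(\cC)$ and apply Theorem \ref{thm:prune}. In each $F_b(\theta_l)$, replace every input that is used by a ReLU network of accuracy $\eps^2$, clipped to $[-1,1]$. By Lemma \ref{lem:relu}(i), we can also replace every copy of $\sigma$ by a ReLU network of uniform accuracy $\eps^2$ on a sufficiently large fixed interval.

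The weights entering each node have absolute sum at most $B$, so $F_b(\theta_l)$ changes by $O(\eps^2)$ in $L^2(\mu)$. Each replacement costs $O(\eps^{-\kappa})$ edges. The linear combination thus becomes a ReLU network with error $O(\eps)$, bounded depth, polynomial weights, and $O(\eps^{-1/\gamma-2\kappa})$ edges. Let $\kappa\to0$ and $\gamma\to\gamma^*(\cC)$, and use \eqref{eq:fund}.
\end{proof}

In view of \eqref{eq:fund}, this argument also shows that Theorem \ref{thm:prune} is sharp for each individual network ball with simple inputs: its exponent cannot be replaced by any number below $1/\gamma^*(\cC)$.

Smoothness can be dropped if the wide layers communicate through boundedly many scalars. Let $\Omega\subset[-1,1]^d$, fix $s>d$, and fix sets $I_j\subset\{1,\dots,j-1\}$. Put $z_j=x_j$ for $j\le d$, and
\begin{equation}\label{eq:comp}
z_j=g_j\big((z_i)_{i\in I_j}\big)\qquad\text{for }d<j\le s .
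\end{equation}
Here $g_j$ ranges over the finite sums $\sum c_\varphi\varphi$ with $\varphi\in\cD_j$ and $\sum|c_\varphi|\le1$.

\begin{theorem}\label{thm:comp}
Let each $\cD_j$ be a uniformly simple set of functions $[-1,1]^{I_j}\to[-1,1]$ with a common Lipschitz constant. Suppose that, for some $c_0>0$, each coordinate function multiplied by $c_0$ is an admissible choice of $g_j$. Then the class $\cC$ of all outputs $z_s$ of \eqref{eq:comp} is optimally representable by neural networks.
\end{theorem}

\begin{proof}
Discard the nodes from which there is no path to $s$. If node $j$ has a path of length $l$ to $s$, then passing its value along this path shows that every attainable $z_j$ lies in $c_0^{-l}\cC$.

Let $0<\gamma<\gamma^*(\cC)$, and treat the nodes in increasing order. Once the earlier nodes are fixed, $z_j$ is a linear function of the coefficients of $g_j$. Lemma \ref{lem:linear}, with a single group, replaces $g_j$ by an admissible sum of $O(\eps^{-1/\gamma})$ atoms and changes $z_j$ by $O(\eps)$. Since the later maps are uniformly Lipschitz, $z_s$ also changes by $O(\eps)$.

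Finally, replace all atoms by clipped ReLU networks of uniform accuracy $\eps$, and conclude as in Theorem \ref{thm:deep}.
\end{proof}

The choice $\cD_j=\{\rho(w\cdot z+b):\|w\|_1+|b|\le1\}$ is admissible with $c_0=1/2$. It gives deep ReLU networks of unlimited width with linear bottlenecks, the architecture studied in \cite{PN}.

\section{Examples and Open Cases}\label{sec:ex}

For integral representations with a finite-dimensional parameter, the condition $\gamma^*(\cC)>1/2$ holds automatically.

\begin{corollary}\label{cor:kernel}
Let $\pi$ be a finite Borel measure on a compact set $U\subset\R^k$, and let $u\mapsto\varphi_u\in L^2(\mu)$ be Hölder continuous with simple range. Let $\mathcal B$ be a bounded subset of $L^1(\pi)$ that is invariant under multiplication by measurable signs. Then
\[
\cC=\Big\{\int_Uc(u)\varphi_u\,d\pi(u):\ c\in\mathcal B\Big\}
\]
is optimally representable by neural networks.
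\end{corollary}

\begin{proof}
The class is unconditional over $\{\varphi_u\}$. The set $\{\pm\varphi_u\}$ is covered by $O(\eps^{-V})$ balls of radius $\eps$, for some $V>0$. Its closed convex hull therefore has entropy $O(\eps^{-2V/(V+2)})$ \cite[Theorem 2.6.9]{VW}. A multiple of this hull contains $\cC$, so $\gamma^*(\cC)\ge1/2+1/V$, and Theorem \ref{thm:unc} applies.
\end{proof}

For instance, $\mathcal B$ may be the unit ball of $L^p(\pi)$, $1\le p\le\infty$, or of any other Banach function lattice embedded in $L^1(\pi)$. Taking $\varphi_{w,b}(x)=\rho(w\cdot x+b)$ shows that all the resulting classes of ridge integrals are optimally represented, for every $\mu$, by networks with one hidden layer. Explicit rates for $L^p$-classes of this kind are studied in \cite{HT}.

\begin{corollary}\label{cor:besov}
Let $1\le p,q\le\infty$ and $s>d\max\{1/p,1/2\}$. The unit ball of $B^s_{p,q}([0,1]^d)$ is optimally representable by neural networks in $L^2(\mu)$, for every Borel probability measure $\mu$ on $[0,1]^d$.
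\end{corollary}

\begin{proof}
By \cite{DP}, the ball lies between two multiples of a class of dyadic B-spline series, defined by a weighted $\ell^q(\ell^p)$-bound on the coefficients. That class is sign-invariant and has bounded coefficients. Its tails decay polynomially in the uniform norm, because $s>d/p$.

The B-splines are products of piecewise polynomials. After those of level $j$ are multiplied by $2^{-j}$, they form a uniformly simple set: at accuracy $\eta$, only the levels with $2^j\le1/\eta$ need to be approximated. So the class of series is unconditional over a simple set.

Finally, the ball has entropy $O(\eps^{-d/s})$ in the uniform norm \cite{ET}. Its optimal exponent in $L^2(\mu)$ is therefore at least $s/d>1/2$, and Theorem \ref{thm:unc} applies.
\end{proof}

The exponent in Corollary \ref{cor:besov} depends on $\mu$, and networks attain it whatever it is. The extension to manifolds in \cite[Section 7]{BGKP} requires charts. Here the measure may equally live on a fractal, or have no well-defined dimension.

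Theorem \ref{thm:max} applies to the class of all countable suprema from any simple set of $[0,1]$-valued functions. With positive parts of affine functions as atoms, it covers the convex $1$-Lipschitz functions $[0,1]^d\to[0,1]$, for every $\mu$. For Lebesgue measure, multiples of indicators of orthants give the coordinatewise increasing functions with values in $[0,1]$, and indicators of half-spaces give the complements of convex sets.

Three questions are left open. First, for unconditional classes with $\gamma^*(\cC)\le1/2$ we do not know whether networks are always optimal; Proposition \ref{prop:sharp} only concerns linear combinations of the given atoms. Second, the proof of Theorem \ref{thm:prune} uses derivatives of $\sigma$ of high order, and we have not proved it for ReLU networks with consecutive wide layers. Third, our constructions start from a given expansion or network. They do not show that gradient descent finds the sparse networks from data.

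\begin{thebibliography}{99}\small

\bibitem{AGNZ} S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{Proc. ICML}, 2018.

\bibitem{Bach} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.} 18, 2017.

\bibitem{BK} A.~R. Barron and J.~M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.

\bibitem{BGKP} H.~Bölcskei, P.~Grohs, G.~Kutyniok, and P.~Petersen. Optimal approximation with sparsely connected deep neural networks. \emph{SIAM J. Math. Data Sci.} 1, 2019. arXiv:1705.01714.

\bibitem{DKM} M.~Derezi\'nski, R.~Khanna, and M.~W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. \emph{Proc. NeurIPS}, 2020.

\bibitem{DP} R.~A. DeVore and V.~A. Popov. Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.} 305, 1988.

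\bibitem{Don} D.~L. Donoho. Unconditional bases are optimal bases for data compression and for statistical estimation. \emph{Appl. Comput. Harmon. Anal.} 1, 1993.

\bibitem{EW} W.~E and S.~Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. \emph{CSIAM Trans. Appl. Math.} 1, 2020.

\bibitem{ET} D.~E. Edmunds and H.~Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.

\bibitem{EPGB} D.~Elbrächter, D.~Perekrestenko, P.~Grohs, and H.~Bölcskei. Deep neural network approximation theory. \emph{IEEE Trans. Inform. Theory} 67, 2021.

\bibitem{EP} D.~Elbrächter and P.~Petersen. Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727.

\bibitem{HOL} S.~Hayakawa, H.~Oberhauser, and T.~Lyons. Positively weighted kernel quadrature via subsampling. \emph{Proc. NeurIPS}, 2022.

\bibitem{HT} J.~He and Z.~Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795.

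\bibitem{KU} D.~Krieg and M.~Ullrich. Function values are enough for $L_2$-approximation. \emph{Found. Comput. Math.} 21, 2021.

\bibitem{Lew} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 1978.

\bibitem{LS} Y.~Li and J.~W. Siegel. Entropy-based convergence rates of greedy algorithms. \emph{Math. Models Methods Appl. Sci.} 34, 2024.

\bibitem{Mat} J.~Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. \emph{Acta Math.} 177, 1996.

\bibitem{OB} W.~Ou and H.~Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

\bibitem{PN} R.~Parhi and R.~D. Nowak. What kinds of functions do deep neural networks learn? Insights from variational spline theory. \emph{SIAM J. Math. Data Sci.} 4, 2022.

\bibitem{PV} P.~Petersen and F.~Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Networks} 108, 2018.

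\bibitem{Sie} J.~W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

\bibitem{SX} J.~W. Siegel and J.~Xu. Optimal convergence rates for the orthogonal greedy algorithm. \emph{IEEE Trans. Inform. Theory} 68, 2022.

\bibitem{Suz} T.~Suzuki et al. Spectral pruning: compressing deep neural networks via spectral analysis and its generalization error. \emph{Proc. IJCAI}, 2020.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.

\end{thebibliography}

\end{document}
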